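# BLOCK-COORDINATE RELAXATION WITH FINITE IDENTIFICATION AND QUADRATIC CONVERGENCE AT DEGENERATE POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimization of the sum of a smooth function and a block-separable convex regularizer. Wright showed that block-coordinate relaxation with reduced Newton steps identifies the active manifold and converges Q-quadratically when its limit is a nondegenerate critical point and a strong local minimizer on that manifold. We describe a modified method for which nondegeneracy is unnecessary. The regularizer may be any partly smooth convex function, and no error bound, growth condition, or Kurdyka–Łojasiewicz (KL) inequality is assumed off the manifold. If the restriction of the objective to the manifold has the KL property at one accumulation point, then the whole sequence converges to that point and identifies the manifold in finitely many iterations. The rate is Q-quadratic if the restriction grows quadratically away from its minimizers, which need not be isolated.

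**Key words.** regularized optimization, block coordinate relaxation, partial smoothness, degeneracy, active manifold identification

**AMS subject classifications.** 49K40, 49M27, 90C31

## 1. Introduction.

Our subject is the problem

$$\min_{x\in\mathbf R^n}\ \phi(x):=f(x)+\tau P(x),\qquad P(x)=\sum_{q\in Q}P_q(x_{[q]}). \tag{1.1}$$

Here $\tau>0$, the function $f$ has a locally Lipschitz gradient and may be nonconvex, the subvectors $x_{[q]}$ partition $x$, and each $P_q$ is closed, proper, and convex. We write $|\cdot|$ for the Euclidean norm and $B(x,r)$ for a closed ball.

Block-coordinate relaxation chooses a set $Q_k\subset Q$ at the iterate $x^k$ and computes a *prox-descent step* $d^k$ by solving

$$\min_d\ \sum_{q\in Q_k}\Big[\nabla_{[q]}f(x^k)^Td_{[q]}+\tau P_q(x^k_{[q]}+d_{[q]})\Big]+\frac{\mu_k}2|d|^2. \tag{1.2}$$

The sets obey the generalized Gauss–Seidel condition [24]: for some $T\ge1$,

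$$Q_k\cup Q_{k+1}\cup\dots\cup Q_{k+T-1}=Q\qquad\text{for all }k\ge0. \tag{1.3}$$

Wright [25] follows each such step by a Newton step on the manifold that it reaches. His main result, [25, Theorem 3.7], concerns a point $x^*$ at which $P$ is partly smooth relative to a manifold $\mathcal M$. It states that the iterates eventually lie on $\mathcal M$ and converge Q-quadratically, provided that

1. $x^k\to x^*$;
2. $x^*$ is a strong local minimizer of $\phi|_{\mathcal M}$;
3. $x^*$ is nondegenerate, that is, $0\in\operatorname{ri}\partial\phi(x^*)$.

The third hypothesis is what draws the prox-descent steps onto $\mathcal M$. Without it, that method can miss $\mathcal M$ forever and converge sublinearly (Section 5).

We obtain both conclusions for a modified method, with the third hypothesis deleted and the first two weakened (Theorem 3.7). It suffices that $x^*$ be an accumulation point and that $\phi|_{\mathcal M}$ grow quadratically away from its set of local minimizers. Convergence and finite identification need only the KL property of $\phi|_{\mathcal M}$ (Theorem 3.6). In degenerate directions leaving $\mathcal M$, the objective may be infinitely flat or may oscillate, and $x^*$ need not even be a local minimizer of $\phi$. We assume that the reduced Hessian is Lipschitz continuous, as is also needed for the quadratic estimate [25, (3.19)].

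Three devices replace nondegeneracy. A *rounding operator* moves a point exactly onto $\mathcal M$ using a fixed number of proximal evaluations of $P$. A *scale rule* supplies this operator with a valid tolerance infinitely often, however slowly the iterates converge. Finally, an *acceptance test* ensures that the method could abandon $\mathcal M$ only by reaching an objective value below $\phi(x^*)$, which is impossible when $x^*$ is an accumulation point.

### 1.1. Related Work.

Partial smoothness is due to Lewis [17], and its identification theory to Hare and Lewis [14]. Later Newton methods based on identification retain a nondegeneracy assumption; see [2, 15, 29]. There is a structural reason: a manifold that captures every sequence with vanishing subgradients must satisfy both partial smoothness and nondegeneracy [10]. At degenerate points, standard methods have been shown to identify an enlarged manifold or a union of manifolds [9, 12, 22].

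Exact identification at degenerate points is known for explicit structures. Facchinei, Fischer, and Kanzow [11] and Oberlin and Wright [21] identify active constraints by means of a computable bound on the distance to the solution. Xia, Tao, and Yin [27] recover the limiting support in sparse optimization by thresholding guided by the KL property. These are the closest precedents for our identification theorem, and the principle that the tolerance should dominate the error comes from [11]. Our theorem covers general partly smooth regularizers and requires no bound on the error.

Proximal Newton methods converge quadratically without nondegeneracy under an error bound for the full problem [16, 19]. Growth and KL properties transfer from $\mathcal M$ to the full space at nondegenerate points [18, 26], but this transfer fails in our setting. In the example of Section 5 our method is Q-quadratic, while the proximal Newton method is sublinear.

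Several ingredients are borrowed. The reduced step is the cubic-regularized step of Nesterov and Polyak [20]. Its analysis on a fixed manifold follows known arguments, from [1, 30] under the KL property and from [23, 28] under quadratic growth. Proximal evaluations of the nonsmooth term alone are used to detect structure in [3, 8]. Our greedy simplex resembles the construction in [4], and our scale rule resembles insertion into a cover tree [5]. Remaining on a face while it offers enough progress is a familiar active-set strategy [13], and our trial phase is a form of the watchdog technique [7].

### 1.2. Outline.

Section 2 develops the rounding operator and the scale rule. Section 3 states the algorithm and proves global convergence, identification, and the quadratic rate. Section 4 verifies the assumptions for common regularizers, and Section 5 gives an example that separates the method from earlier ones.

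## 2. Partial Smoothness and Rounding.

The results of this section involve only the regularizer.

**2.1. Manifolds and Partial Smoothness.** For convex functions, the definition of [17] takes the following form.

DEFINITION 2.1. *A closed proper convex function $h$ on $\mathbf R^m$ is* partly smooth *at $x^*$ relative to an embedded $C^2$ manifold $\mathcal M\ni x^*$ if*

(i) *$h|_{\mathcal M}$ is finite and $C^2$, and $\partial h(x)\ne\emptyset$ for $x\in\mathcal M$ near $x^*$;*

(ii) *the subspace parallel to $\operatorname{aff}\partial h(x^*)$ is the normal space $N_{\mathcal M}(x^*)$;*

(iii) *whenever $c\in\partial h(x^*)$ and $y_l\to x^*$ in $\mathcal M$, there are $c_l\in\partial h(y_l)$, for large $l$, with $c_l\to c$.*

We need the convex case of the identification theorem of Hare and Lewis [14]. A short proof is given in Appendix A.

LEMMA 2.2. *Let $h$ be partly smooth at $x^*$ relative to $\mathcal M$. If $z_l\to x^*$, $g_l\in\partial h(z_l)$, and $g_l\to g\in\operatorname{ri}\partial h(x^*)$, then $z_l\in\mathcal M$ for all large $l$.*

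**2.2. A Rounding Operator.** At a degenerate point, $-\nabla f(x^*)/\tau$ lies on the relative boundary of $\partial P(x^*)$. We therefore construct a different subgradient to which Lemma 2.2 applies. Given $x\in\mathbf R^m$ and $\lambda>0$, define

$$J(v):=\arg\min_z\Big\{h(z)-v^Tz+\frac1{2\lambda}|z-x|^2\Big\},\qquad \Gamma(v):=v+\frac{x-J(v)}\lambda .$$

Then $\Gamma(v)\in\partial h(J(v))$. The point $S_\lambda(x)$ is computed as follows, with ties broken arbitrarily.

1. Set $p_0=\Gamma(0)$ and $L_0=\{0\}$.
2. For $i=1,\dots,m$, choose an orthonormal basis of $L_{i-1}^\perp$. Among the points $\Gamma(p_0\pm b)$, with $b$ in this basis, let $p_i$ be one farthest from $p_0+L_{i-1}$. Let $L_i$ be any $i$-dimensional subspace containing $L_{i-1}$ and $p_i-p_0$.
3. Set $s=(p_0+\dots+p_m)/(m+1)$ and $S_\lambda(x)=J(s)$.

This takes $m^2+m+2$ proximal evaluations. For $P$ we apply the procedure to each block separately, and again call the result $S_\lambda(x)$.

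For the absolute value, $S_\lambda(x)=0$ if $|x|\le\lambda/3$ and $S_\lambda(x)=x$ if $|x|\ge\lambda$, so the operator generalizes hard thresholding. It needs no list of candidate manifolds, however. It applies, for instance, to $h(x)=\sum_i2^{-i}|x-r_i|$ with $\{r_i\}$ dense in $[0,1]$, where the active manifolds $\{r_i\}$ accumulate at one another.

Call a sequence $(x_l,\lambda_l)$ with $\lambda_l>0$ *admissible* if $x_l\to x^*$, $\lambda_l\to0$, and $\operatorname{dist}(x_l,\mathcal M)=o(\lambda_l)$. Write $J_l,\Gamma_l$ for the corresponding maps, and $\Pi$ for the projection onto $\mathcal C:=\partial h(x^*)$.

LEMMA 2.3. *Let $h$ be partly smooth at $x^*$ relative to $\mathcal M$, let $(x_l,\lambda_l)$ be admissible, and let $v_l\to v$. Then $\Gamma_l(v_l)\to\Pi(v)$ and $J_l(v_l)\to x^*$.*

*Proof.* Put $g_l=\Gamma_l(v_l)$ and $z_l=J_l(v_l)$. Choose $y_l\in\mathcal M$ with $|x_l-y_l|=o(\lambda_l)$. Then $v_l':=v_l+(x_l-y_l)/\lambda_l\to v$ and $z_l-y_l=\lambda_l(v_l'-g_l)$.

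Given $c\in\mathcal C$, take $c_l\in\partial h(y_l)$ with $c_l\to c$. Monotonicity of $\partial h$ gives

$$(g_l-c_l)^T(v_l'-g_l)\ge0. \tag{2.1}$$

Hence $|g_l-c_l|\le|v_l'-c_l|$, so $\{g_l\}$ is bounded and $z_l\to x^*$. Every accumulation point $g$ of $\{g_l\}$ lies in $\mathcal C$, since $\partial h$ has closed graph. By (2.1), $(c-g)^T(v-g)\le0$ for all $c\in\mathcal C$, so $g=\Pi(v)$. □

THEOREM 2.4. *Suppose that each $P_q$ is partly smooth at $x^*_{[q]}$ relative to $\mathcal M_q$, and let $\mathcal M=\prod_q\mathcal M_q$. There is $\epsilon>0$ such that*

$$|x-x^*|\le\epsilon,\quad 0<\lambda\le\epsilon,\quad \operatorname{dist}(x,\mathcal M)\le\epsilon\lambda$$

*imply $S_\lambda(x)\in\mathcal M$ and $|S_\lambda(x)-x|\le\lambda$.*

*Proof.* Counterexamples for $\epsilon=1/l$ would form a sequence that is admissible in every block. Since subsequences can be extracted block by block, it suffices to treat a single function $h$ and to show that every admissible sequence has a subsequence along which $S_{\lambda_l}(x_l)\in\mathcal M$ and $|S_{\lambda_l}(x_l)-x_l|=o(\lambda_l)$.

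Pass to a subsequence along which all the bases and subspaces in step 2 converge and the selected indices and signs are constant. Denote limits by bars. By Lemma 2.3, $p_0\to\bar p_0=\Pi(0)$, and each candidate $\Gamma_l(p_0\pm b)$ converges to $\Pi(\bar p_0\pm\bar b)$. Thus $p_i\to\bar p_i\in\mathcal C$, and $\bar p_i$ is farthest from $\bar p_0+\bar L_{i-1}$ among the limiting candidates. Also $\dim\bar L_i=i$.

Let $m_0=\dim\mathcal C$. We claim that

$$\bar L_i=\operatorname{span}\{\bar p_1-\bar p_0,\dots,\bar p_i-\bar p_0\},\qquad 0\le i\le m_0. \tag{2.2}$$

This is trivial for $i=0$. Suppose that it holds for $i-1<m_0$. Some $c\in\mathcal C$ lies outside $\bar p_0+\bar L_{i-1}$, so one of the signed limiting basis vectors $b\perp\bar L_{i-1}$ has $b^T(c-\bar p_0)>0$. Then $b$ is not normal to $\mathcal C$ at $\bar p_0$, and so $p:=\Pi(\bar p_0+b)\ne\bar p_0$. The projection inequality yields

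$$b^T(p-\bar p_0)\ge|p-\bar p_0|^2>0.$$

Hence the candidate $p$ lies outside $\bar p_0+\bar L_{i-1}$, and so does the farthest candidate $\bar p_i$. Since $\bar L_i$ has dimension $i$ and contains both $\bar L_{i-1}$ and $\bar p_i-\bar p_0$, (2.2) follows.

By (2.2), the points $\bar p_0,\dots,\bar p_{m_0}$ span $\operatorname{aff}\mathcal C$, so their barycenter lies in $\operatorname{ri}\mathcal C$. The limit $\bar s$ of the vectors $s_l$ of step 3 is a convex combination of this barycenter, with positive weight, and of points of $\mathcal C$. Therefore $\bar s\in\operatorname{ri}\mathcal C$.

Lemma 2.3 now gives $J_l(s_l)\to x^*$ and $\Gamma_l(s_l)\to\Pi(\bar s)=\bar s$. By Lemma 2.2, $J_l(s_l)\in\mathcal M$ for large $l$. Finally, $|J_l(s_l)-x_l|=\lambda_l|s_l-\Gamma_l(s_l)|=o(\lambda_l)$. □

Note that when $x$ already lies on $\mathcal M$, the theorem places no lower bound on $\lambda$.

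**2.3. Choice of Scale.** To reach $\mathcal M$ we need a small $\lambda$ that is much larger than the unknown distance to $x^*$. It will be enough to have one infinitely often.

Given points $y^1,y^2,\dots$, define their *levels* recursively. The level $j_i$ of $y^i$ is the smallest integer $j\ge0$ such that no earlier term of level $j$ lies in $B(y^i,4^{-j})$. The *scale* of $y^i$ is $\lambda_i=2^{-j_i}$.

LEMMA 2.5. (a) *A bounded set contains only finitely many terms of each level.*

(b) *If $j+1$ of the terms $y^1,\dots,y^p$ lie in $B(x^*,4^{-j}/2)$, then some $i\le p$ has $j_i=j$ and $|y^i-x^*|\le2\lambda_i^2$.*

*Proof.* Terms of level $j$ are more than $4^{-j}$ apart, which gives (a). The $j+1$ terms in (b) are within $4^{-j}$ of one another, so no two share a level below $j$. One of them therefore has level at least $j$. Either its level equals $j$, or an earlier term of level $j$ lies within $4^{-j}$ of it. In both cases some term of level $j$ lies within $\frac32 4^{-j}$ of $x^*$. □

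## 3. Accelerated Block Coordinate Relaxation with Rounding.

As in [25], we suppose that a manifold through a given point can be parametrized, and that membership in it can be tested. Formally, a *chart rule* assigns to each $z\in\operatorname{dom}P$ an open ball $D_z$ about the origin of some Euclidean space and a Lipschitz map $G_z:D_z\to\operatorname{dom}P$ with $G_z(0)=z$, such that $\psi_z:=\phi\circ G_z$ has a Lipschitz Hessian. Put $\mathcal M(z)=G_z(D_z)$. The trivial chart $\mathcal M(z)=\{z\}$ can be used wherever no manifold is available.

The *reduced step* from $z$ uses $g=\nabla\psi_z(0)$ and $H=\nabla^2\psi_z(0)$. For $\nu=1,2,4,\dots$, compute a global minimizer $w$ of

$$g^Tw+\tfrac12w^THw+\tfrac\nu6|w|^3, \tag{3.1}$$

stopping when $w\in D_z$ and the point $R(z):=G_z(w)$ satisfies

$$\phi(z)-\phi(R(z))\ge|R(z)-z|^3. \tag{3.2}$$

---

**Algorithm 1.** Block coordinate relaxation with rounding

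Input: $x^0\in\operatorname{dom}P$, $\mu_{\rm top}\ge\mu_{\min}>0$, $\eta>1$, $T\ge1$. Set $\ell=-1$. For $k=0,1,2,\dots$:

1. *Prox-descent.* Choose $Q_k$ subject to (1.3), and $\mu_k\in[\mu_{\min},\mu_{\rm top}]$. Solve (1.2) for $d^k$, multiplying $\mu_k$ by $\eta$ and solving again until
$$a_k:=\phi(x^k)-\phi(x^k+d^k)\ge|d^k|^3.$$
2. *Selection.* If $\phi(x^k)-\phi(R(x^k))\ge a_k^4$, set $u^k=R(x^k)$. Otherwise set $u^k=x^k+d^k$. Set $x^{k+1}=u^k$.
3. *Probe.* If $u^k\ne x^k$ and $k>\ell+T$, call $k$ a probe and set $\ell=k$. Append $x^k$ to the sequence of probe points, let $j_k$ and $\lambda_k$ be its level and scale in that sequence, and set $z=S_{\lambda_k}(x^k)$.
4. *Trial.* If $k$ is a probe and $x^k\notin\mathcal M(z)$, put $\theta_k=\frac12(\phi(x^k)+\phi(u^k))$. Replace $z$ by $R(z)$ for as long as
$$\phi(z)>\theta_k\quad\text{and}\quad\phi(z)-\phi(R(z))\ge(\phi(z)-\phi(u^k))^4. \tag{3.3}$$
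If the final $z$ has $\phi(z)\le\theta_k$, reset $x^{k+1}=z$ and call $k$ a *jump*.

---

Probes occur at most once in $T+1$ iterations. They use no derivatives of $f$, but they require storage of the probe points. Under the hypotheses below, only finitely many trials are made in the entire run.

The local analysis requires the chart rule to be correct only on $\mathcal M$ near $x^*$.

ASSUMPTION A. *Each $P_q$ is partly smooth at $x^*_{[q]}$ relative to $\mathcal M_q$, and $\mathcal M=\prod_q\mathcal M_q$. There are a neighborhood $U$ of $x^*$ and a constant $\Lambda\ge1$ such that, for each $z\in\mathcal M\cap U$:*

(i) *$\mathcal M\cap U\subset\mathcal M(z)\subset\mathcal M$, and $D_z\subset\mathbf R^{\dim\mathcal M}$ has radius at least $1/\Lambda$;*

(ii) *$G_z$ is $C^1$, with $\Lambda^{-1}|w-w'|\le|G_z(w)-G_z(w')|\le\Lambda|w-w'|$ on $D_z$;*

(iii) *$\nabla^2\psi_z$ is $\Lambda$-Lipschitz, and $|\nabla\psi_z(0)|$ and $\|\nabla^2\psi_z(0)\|$ are at most $\Lambda$.*

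Conditions (i)–(iii) hold, in particular, for translates of one fixed parametrization with Lipschitz reduced Hessian, which is the situation in the proof of [25, Theorem 3.7].

We write $e(z)=\phi(z)-\phi(x^*)$. For $z\in\mathcal M$, we let $\rho(z)$ be the norm of the gradient of $\phi|_{\mathcal M}$ at $z$. By (ii) and the chain rule,

$$\Lambda^{-1}|\nabla\psi_z(w)|\le\rho(G_z(w))\le\Lambda|\nabla\psi_z(w)|. \tag{3.4}$$

**3.1. Technical Results.** We first check that the algorithm is well defined.

LEMMA 3.1. *Every iteration of Algorithm 1 terminates. The final values $\mu_k$ are bounded along any bounded subsequence of iterates. Moreover,*

$$\phi(x^k)-\phi(x^{k+1})\ge\tfrac12\min(a_k,a_k^4)\quad\text{for all }k, \tag{3.5}$$

$$\phi(x^k)-\phi(x^{k+1})\ge|x^{k+1}-x^k|^3\quad\text{if }k\text{ is not a jump}. \tag{3.6}$$

*Proof.* For $q\in Q_k$, the point $x^k_{[q]}+d_{[q]}$ is the image of $x^k_{[q]}-\nabla_{[q]}f(x^k)/\mu_k$ under the proximal map of $(\tau/\mu_k)P_q$. Fix $y$ and $v\in\partial P_q(y)$. This map is nonexpansive and sends $y+(\tau/\mu_k)v$ to $y$. Hence $d$ is uniformly bounded for $x^k$ in a bounded set and $\mu_k\ge\mu_{\min}$.

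Let $L$ be a Lipschitz constant for $\nabla f$ on a ball containing all such points $x^k$ and $x^k+d$. The optimality conditions

$$0\in\nabla_{[q]}f(x^k)+\mu_kd_{[q]}+\tau\partial P_q(x^k_{[q]}+d_{[q]}),\qquad q\in Q_k, \tag{3.7}$$

give $\phi(x^k)-\phi(x^k+d)\ge(\mu_k-L/2)|d|^2$. Step 1 thus ends once $\mu_k\ge L/2+|d|$, which proves the claims about that step.

For the reduced step, let $\Lambda$ bound the Lipschitz constants of $G_z$ and $\nabla^2\psi_z$. The minimum of (3.1) is nonpositive, so

$$\nu|w|^2\le6|g|+3\|H\||w|,\qquad \psi_z(0)-\psi_z(w)\ge\tfrac16(\nu-\Lambda)|w|^3\ \text{ if }w\in D_z. \tag{3.8}$$

The first inequality places $w$ in $D_z$ for large $\nu$. The second then gives (3.2) when $\nu\ge\Lambda+6\Lambda^3$.

By construction, $\phi(x^k)-\phi(u^k)$ is at least $|u^k-x^k|^3$ and at least $\min(a_k,a_k^4)$. A jump achieves at least half of this decrease, so (3.5) and (3.6) hold. At a probe we have $\theta_k>\phi(u^k)$, and each pass through (3.3) lowers $\phi(z)$ by at least $(\theta_k-\phi(u^k))^4$. Every trial is therefore finite. □

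LEMMA 3.2. *Under Assumption A there is $c_1>0$ such that, for all $z\in\mathcal M\cap U$,*

$$R(z)\in\mathcal M,\qquad\rho(z)\le c_1|R(z)-z|,\qquad\rho(R(z))\le c_1|R(z)-z|^2.$$

*Proof.* The first claim follows from A(i). By (3.8) and Assumption A, the final $\nu$ and $|w|$ are bounded uniformly in $z$. Stationarity in (3.1) reads

$$g+Hw+\tfrac\nu2|w|w=0. \tag{3.9}$$

Hence $|g|\le(\Lambda+\nu|w|/2)|w|$ and $|\nabla\psi_z(w)|\le\frac12(\nu+\Lambda)|w|^2$. Now use (3.4) and $|w|\le\Lambda|R(z)-z|$. □

**3.2. Global Convergence.** The guarantee of [25, Theorem 3.4] is preserved for any chart rule. Its proof needs an adjustment because jumps need not be short.

THEOREM 3.3. *Every accumulation point $x^*$ of Algorithm 1 satisfies $0\in\partial\phi(x^*)$.*

*Proof.* Monotonicity of the objective values and lower semicontinuity give

$$\phi(x^k)\ge\phi(x^*)>-\infty\qquad\text{for all }k. \tag{3.10}$$

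By (3.5), $a_k\to0$ and hence $d^k\to0$. By (3.6), the steps that are not jumps tend to zero.

Jumps are at least $T+1$ iterations apart. So for each $k\ge T$ there is $k'\in[k-T,k]$ such that none of $k',\dots,k'+T-1$ is a jump. Indeed, take $k'=i+1$ if there is a jump $i\in[k-T,k-1]$, and $k'=k-T$ otherwise.

Along a subsequence with $x^k\to x^*$, all of $x^{k'},\dots,x^{k'+T}$ then tend to $x^*$, and the associated values of $\mu$ are bounded. By (1.3), each $q$ belongs to $Q_i$ for some $i\in[k',k'+T-1]$. Taking limits in (3.7) at these indices gives $0\in\nabla_{[q]}f(x^*)+\tau\partial P_q(x^*_{[q]})$. □

**3.3. Identification.** We use either of two conditions, each involving only $\phi|_{\mathcal M}$.

**(KL)** There is a continuous concave $\chi:[0,\bar e)\to[0,\infty)$, with $\chi(0)=0$ and $\chi'>0$ on $(0,\bar e)$, such that $\chi'(e(z))\rho(z)\ge1$ for all $z\in\mathcal M$ near $x^*$ with $e(z)>0$.

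**(SM)** The point $x^*$ is a strict local minimizer of $\phi|_{\mathcal M}$, and $e(z)=O(\rho(z))$ for $z\in\mathcal M$ near $x^*$.

Condition (KL) holds whenever $\mathcal M$ and $\phi|_{\mathcal M}$ are real analytic, by the Łojasiewicz gradient inequality (see [6]). Condition (SM) holds whenever $f$ is convex, $x^*$ is the unique solution, and $\mathcal M$ is locally affine, since then $e(z)\le\rho(z)|z-x^*|$.

A *chain* is a finite or infinite sequence $z_0,z_1,\dots$ with $z_{i+1}=R(z_i)$, all of whose terms satisfy $e(z_i)\ge0$.

LEMMA 3.4. *Suppose that Assumption A and either (KL) or (SM) hold.*

(a) *For all $z\in\mathcal M$ near $x^*$ with $e(z)\ge0$, we have $\phi(z)-\phi(R(z))\ge e(z)^4$.*

(b) *For every $r>0$ there is $\delta(r)\in(0,r]$ such that each chain starting in $\mathcal M\cap B(x^*,\delta(r))$ remains in $\mathcal M\cap B(x^*,r)$.*

*Proof.* (a) Under (KL), concavity gives $e\le\chi(e)/\chi'(e)\le\chi(e)\rho$ when $e>0$. So under either condition, $e(z)\le c_2\rho(z)$ on $\mathcal M$ near $x^*$, for some $c_2>0$. By (3.2) and Lemma 3.2, the decrease is at least $(e(z)/(c_1c_2))^3$. This is at least $e(z)^4$ near $x^*$, because $e$ is continuous on $\mathcal M$.

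(b) We may take $r$ so small that $\mathcal M\cap B(x^*,2r)$ is a compact subset of $U$ on which the assumed condition holds. Put $e_i=e(z_i)$ and $s_i=|z_{i+1}-z_i|$. The $e_i$ are nonincreasing, $s_i\le e_0^{1/3}$ by (3.2), and $e_0\to0$ as $z_0\to x^*$ in $\mathcal M$. Suppose inductively that $z_0,\dots,z_p\in\mathcal M\cap B(x^*,r)$ and that the chain has a further term. Then $z_{p+1}\in\mathcal M$.

Under (SM), choose $\delta(r)$ so that $e_0^{1/3}\le r$ and $e_0$ is less than the positive infimum of $e$ on $\{z\in\mathcal M:r\le|z-x^*|\le2r\}$. Then $z_{p+1}$ lies in $B(x^*,2r)$ but not in this set, so it lies in $B(x^*,r)$.

Under (KL), put $\Delta_i=\chi(e_i)-\chi(e_{i+1})$. For $1\le i\le p$, concavity and Lemma 3.2 give

$$s_i^3\le e_i-e_{i+1}\le\rho(z_i)\Delta_i\le c_1s_{i-1}^2\Delta_i,$$

where all terms vanish if $e_i=0$. By the arithmetic–geometric mean inequality, $3s_i\le2s_{i-1}+c_1\Delta_i$. Summation gives $\sum_{i=1}^ps_i\le2s_0+c_1\chi(e_0)$, and so

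$$|z_{p+1}-x^*|\le|z_0-x^*|+3e_0^{1/3}+c_1\chi(e_0).$$

This is at most $r$ if $\delta(r)$ is small, independently of $p$. □

The next result describes a single iteration. Its first part says that the method stays on $\mathcal M$, and its second that a probe at a suitable scale reaches $\mathcal M$.

LEMMA 3.5. *Under the hypotheses of Lemma 3.4, there are $r>0$ and integers $j(\sigma)$, $\sigma>0$, independent of the run, such that the following hold at any iteration $k$ with $\phi(x^{k+1})\ge\phi(x^*)$.*

(a) *Suppose that $x^k\in\mathcal M\cap B(x^*,r)$, and that $\lambda_k\le r$ if $k$ is a probe. Then no trial is made, and $x^{k+1}=R(x^k)$.*

(b) *Suppose that $k$ is a probe with $j_k\ge j(\sigma)$ and $|x^k-x^*|\le2\lambda_k^2$. Then $x^k$ or $x^{k+1}$ lies in $\mathcal M\cap B(x^*,\sigma)$.*

*Proof.* Take $\epsilon$ from Theorem 2.4. Choose $r\le\epsilon$ so that $B(x^*,2r)\subset U$ and Lemma 3.4(a) applies in $B(x^*,r)$.

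(a) If $k$ is a probe, Theorem 2.4 gives $z\in\mathcal M\cap B(x^*,2r)$. Then $x^k\in\mathcal M(z)$ by A(i), and no trial is made. Thus $x^{k+1}=u^k$ in all cases.

If the test in step 2 failed, we would have $\phi(x^k+d^k)=\phi(x^{k+1})\ge\phi(x^*)$, that is, $0\le a_k\le e(x^k)$. By Lemma 3.4(a) the test would then hold, a contradiction.

(b) We may assume that $\sigma\le r$. Choose $j(\sigma)$ so that every $\lambda\in(0,2^{-j(\sigma)}]$ satisfies $2\lambda\le\epsilon$ and $2\lambda^2+\lambda\le\delta(\sigma)$. Since $\operatorname{dist}(x^k,\mathcal M)\le2\lambda_k^2\le\epsilon\lambda_k$, Theorem 2.4 gives

$$z_0:=S_{\lambda_k}(x^k)\in\mathcal M\cap B(x^*,\delta(\sigma)).$$

If $x^k\in\mathcal M(z_0)$, then $x^k\in\mathcal M$ and we are done.

Otherwise the trial generates points $z_0,\dots,z_p$. If it ends in a jump, then $z_p=x^{k+1}$. If not, then $\phi(z_p)>\theta_k>\phi(u^k)=\phi(x^{k+1})$. In either case $e(z_p)\ge0$, so these points form a chain, and $z_p\in\mathcal M\cap B(x^*,\sigma)$.

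If there were no jump, we would have $0<\phi(z_p)-\phi(u^k)\le e(z_p)$. By Lemma 3.4(a), both conditions in (3.3) would hold at $z_p$, and the trial would not have stopped. Hence $x^{k+1}=z_p$. □

THEOREM 3.6. *Let $x^*$ be an accumulation point of Algorithm 1 at which Assumption A and either (KL) or (SM) hold. Then $x^k\to x^*$, only finitely many trials are made, and*

$$x^k\in\mathcal M,\qquad x^{k+1}=R(x^k)\qquad\text{for all sufficiently large }k.$$

*Proof.* By (3.10), Lemma 3.5 applies at every iteration. Take $r$ from that lemma and put $\sigma=\delta(r)$. By Lemma 2.5(a), there is $k_0$ such that every probe $k\ge k_0$ with $x^k\in B(x^*,r)$ has $\lambda_k\le r$.

We first find $k_1\ge k_0$ with $x^{k_1}\in\mathcal M\cap B(x^*,\sigma)$. If there are finitely many probes, then $x^{k+1}=u^k=x^k$ for all large $k$. The iterates then equal $x^*$ eventually, and the claim is trivial.

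Otherwise, let $k^+$ be the first probe at or after $k$. None of the iterations $k,\dots,k^+-1$ is a jump, and at most $T$ of them change the iterate. By (3.6), $|x^{k^+}-x^k|\to0$, so $x^*$ is an accumulation point of the probe points. Lemma 2.5(b) now supplies, for every $j$, a probe $k$ with $j_k=j$ and $|x^k-x^*|\le2\lambda_k^2$. Different values of $j$ give different probes, so one of them has $j_k\ge j(\sigma)$ and $k\ge k_0$. Lemma 3.5(b) gives $k_1$.

Suppose next that $x^{k_1},\dots,x^k$ is a chain, as is true for $k=k_1$. By Lemma 3.4(b), $x^k\in\mathcal M\cap B(x^*,r)$. By Lemma 3.5(a), no trial is made and $x^{k+1}=R(x^k)$, which extends the chain in view of (3.10). The whole tail is therefore a chain on $\mathcal M$.

For any $r'>0$, this tail visits $B(x^*,\delta(r'))$ and thereafter remains in $B(x^*,r')$. Hence $x^k\to x^*$. □

The first arrival on $\mathcal M$ obeys a bound that is uniform over runs, like that of [25, Theorem 3.6]. Let $j=j(\sigma)$. By Lemmas 2.5(b) and 3.5(b), once $j+1$ probes have been completed in $B(x^*,4^{-j}/2)$, either an iterate has reached $\mathcal M\cap B(x^*,\sigma)$ or the objective has fallen below $\phi(x^*)$. That theorem of [25] assumes nondegeneracy but neither (KL) nor (SM). Both conditions, however, follow from the strong minimality required in [25, Theorem 3.7], as the next proof shows.

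**3.4. Reduced-Newton Acceleration.** We can now prove the main result. Let $X=\{z\in\mathcal M:\phi(z)=\phi(x^*)\}$.

THEOREM 3.7. *Let $x^*$ be an accumulation point of Algorithm 1 at which Assumption A holds. Suppose that for some $c>0$,*

$$\phi(z)\ge\phi(x^*)+c\operatorname{dist}(z,X)^2\qquad\text{for all }z\in\mathcal M\text{ near }x^*, \tag{3.11}$$

*as is the case when $x^*$ is a strong local minimizer of $\phi|_{\mathcal M}$. Then $x^k\in\mathcal M$ for all large $k$, only finitely many trials are made, and $x^k\to x^*$ Q-quadratically.*

*Proof.* Let $z\in\mathcal M$ be near $x^*$, let $\bar z$ be a nearest point of $X$, and put $\omega(z)=|z-\bar z|$. All order estimates below are uniform in $z$.

By Assumption A, $\bar z=G_z(\bar w)$ for some $\bar w\in D_z$ with $|\bar w|\le\Lambda\omega(z)$. By (3.11), $\bar w$ is a local minimizer of $\psi_z$. Setting $\xi=-g-H\bar w$, we obtain from the optimality conditions at $\bar w$ that

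$$|\xi|\le\tfrac\Lambda2|\bar w|^2,\qquad H\succeq-\Lambda|\bar w|I. \tag{3.12}$$

Taylor's theorem gives

$$c\,\omega(z)^2\le e(z)=\psi_z(0)-\psi_z(\bar w)\le-\tfrac12g^T\bar w+\tfrac12\xi^T\bar w+\tfrac\Lambda6|\bar w|^3=O\big(\rho(z)\omega(z)+\omega(z)^3\big).$$

For $z$ close enough to $x^*$, it follows that

$$\omega(z)=O(\rho(z)),\qquad e(z)=O(\rho(z)^2). \tag{3.13}$$

Thus (KL) holds with $\chi$ a multiple of the square root. Theorem 3.6 gives all the claims except the rate.

To bound the reduced step, put $t=\nu|w|/2$. Equation (3.9) becomes

$$(H+tI)(w-\bar w)=\xi-t\bar w.$$

If $t>2\Lambda|\bar w|$, then $H+tI\succeq(t/2)I$ by (3.12), and so $|w-\bar w|\le\frac52|\bar w|$. Otherwise $|w|\le2t\le4\Lambda|\bar w|$, because $\nu\ge1$. In both cases $|R(z)-z|=O(\omega(z))$. By (3.13) and Lemma 3.2,

$$\omega(R(z))=O(\rho(R(z)))=O(|R(z)-z|^2)=O(\omega(z)^2).$$

Put $\omega_k=\omega(x^k)$, so that $\omega_k\le|x^k-x^*|$. For large $k$ we have $x^{k+1}=R(x^k)$, whence $\omega_{k+1}=O(\omega_k^2)$ and $\omega_{k+1}\le\omega_k/2$. Therefore

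$$|x^{k+1}-x^*|\le\sum_{i>k}|x^{i+1}-x^i|=O(\omega_{k+1})=O(\omega_k^2)=O(|x^k-x^*|^2).\qquad\square$$

## 4. Applications.

We indicate how Assumption A is met for some common regularizers, all of which are partly smooth throughout their domains. Suppose that $\nabla^2f$ is locally Lipschitz.

If $P_q$ is polyhedral, its manifold at $z$ is the relatively open polyhedron on which $\partial P_q$ equals $\partial P_q(z)$. If $P_q$ is the Euclidean norm, the manifold is $\{0\}$ or its complement. In both cases take $G_z(w)=z+Yw$, where the columns of $Y$ form an orthonormal basis of the tangent space. For the radius, take the smaller of $1$ and half the distance to the relative boundary.

If $P_q$ is the nuclear norm, its manifold consists of the matrices with the same rank as $z$. In singular vector bases, write $z=\operatorname{diag}(\Sigma,0)$ with $\Sigma$ nonsingular, and take

$$G_z(A,B,C)=\begin{bmatrix}\Sigma+A&B\\ C&C(\Sigma+A)^{-1}B\end{bmatrix},\qquad|(A,B,C)|<\tfrac12\min(1,\sigma_{\min}(\Sigma)).$$

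The range contains every matrix of that rank within the stated radius of $z$. At $z=0$, use the trivial chart.

For several blocks, use the product chart with the smallest of the radii. As $z$ varies in $\mathcal M$ near any given $x^*$, these radii are bounded below and the derivatives of the charts are uniformly bounded. The ranges stay in a compact subset of $\mathcal M$, and $P|_{\mathcal M}$ is analytic. Assumption A therefore holds at every point of $\operatorname{dom}P$.

If $f$ is real analytic, then (KL) also holds at every point. For any combination of these regularizers, every bounded run then converges to a critical point and identifies its manifold in finitely many iterations. Neither convexity nor any condition on the limit is needed.

## 5. Example.

Let $x=(t,y)\in\mathbf R^2$, $\tau=1$, $P(x)=|t|$, and

$$f(t,y)=\tfrac12y^2-t+\kappa(t),\qquad\kappa(t)=\int_0^{\max(t,0)}\exp(-1/s)\,ds.$$

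The function $f$ is convex and $C^\infty$, and $\phi$ has bounded level sets. Its only critical point is the origin, where $\mathcal M=\{t=0\}$ and $\phi|_{\mathcal M}=y^2/2$. This point is degenerate, since $\partial\phi(0)=[-2,0]\times\{0\}$. No Hölderian error bound holds, since $|\nabla\phi(t,0)|=\exp(-1/t)$ for $t>0$.

By Theorems 3.3 and 3.7, Algorithm 1 with the charts of Section 4 identifies $\mathcal M$ and converges Q-quadratically from every starting point.

Now consider the method of [25, Section 3.4], with the linear parametrization of $\{t>0\}$. For small $t>0$, a prox-descent step reduces $t$ by at most $\exp(-1/t)/\mu_{\min}\le t^2$. A reduced Newton step reduces it by $\kappa'(t)/\kappa''(t)=t^2$. From a sufficiently small $t_0\in(0,1/4]$ we thus have $t_k\ge t_{k+1}\ge t_k-2t_k^2$, so $1/t_{k+1}\le1/t_k+4$ and

$$t_k\ge\frac1{1/t_0+4k}\qquad\text{for all }k.$$

The manifold is never reached, and convergence is sublinear. The same bound holds for the exact proximal Newton method with any nonnegative damping and step lengths at most one. Some change to the algorithm is therefore necessary if nondegeneracy is to be dropped.

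If the integrand defining $\kappa$ is multiplied by $\sin^2(1/s)$, then critical points with positive objective values accumulate at the origin. The full objective then fails the KL inequality there for every desingularizing function. Its restriction to $\mathcal M$ is unchanged, so Theorem 3.7 still applies to every run that accumulates at the origin.

## Appendix A. Proof of Lemma 2.2.

Suppose that $z_l\notin\mathcal M$ along a subsequence. Let $y_l$ be a nearest point of $\mathcal M$ to $z_l$, so that $y_l\to x^*$. The unit vectors $b_l=(z_l-y_l)/|z_l-y_l|$ lie in $N_{\mathcal M}(y_l)$, and we may assume that they converge to a unit vector $b\in N_{\mathcal M}(x^*)$.

By Definition 2.1(ii), $g+\alpha b\in\partial h(x^*)$ for some $\alpha>0$. By Definition 2.1(iii), there are $c_l\in\partial h(y_l)$ with $c_l\to g+\alpha b$. Monotonicity gives $(g_l-c_l)^Tb_l\ge0$. In the limit this reads $-\alpha\ge0$, a contradiction. □
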